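# The SDP exact region determines the quadratic program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a quadratic program can be recovered from the set of objective functions for which its Shor relaxation is exact. We first show that this region determines the feasible set and the relaxation, unless the feasible set is empty, an affine subspace, or a pair of parallel affine subspaces. No genericity, smoothness or compactness is assumed, and every exception occurs. We then classify the linear isomorphisms between two such regions when the feasible sets affinely span the ambient space. Outside explicit exceptions, they all come from projective changes of coordinates. We finish by computing the full linear symmetry group of the region for binary quadratic programs.

## 1. Introduction

A quadratically constrained quadratic program is a problem of the form
$$\min_{x\in\mathbb R^n}\ q(x)\quad\text{subject to}\quad f_1(x)=\dots=f_m(x)=0,\tag{QCQP}$$
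where $q$ and the entries of $F=(f_1,\dots,f_m)$ lie in $\mathcal P_2$. Here $\mathcal P_d=\mathbb R[x_1,\dots,x_n]_{\le d}$. We write $V_F\subset\mathbb R^n$ for the feasible set and $L_F$ for the linear span of $F$. The constant term of $q$ is irrelevant, so objective functions $x^TCx+2c^Tx$ are elements of $E=\mathcal P_2/\mathbb R$. We use the same symbol for a subset of $\mathcal P_2$ and its image in $E$.

A functional $Y\in\mathcal P_2^*$ is the same thing as a quadratic form $\ell\mapsto Y(\ell^2)$ on $\mathcal P_1$. The *Shor relaxation* [10] is the semidefinite program (SDP) that minimizes $Y(q)$ over
$$\Sigma_F=\{Y\in L_F^\perp:\ Y\succeq0,\ Y(1)=1\}.$$
The rank one elements of $\Sigma_F$ are the evaluations $\delta_x$ with $x\in V_F$. We call $F$ *strictly feasible* if $\Sigma_F$ contains a positive definite form. This holds whenever $V_F$ affinely spans $\mathbb R^n$.

Many conditions are known to guarantee that the relaxation solves (QCQP); see for instance [1, 2, 11]. Cifuentes, Harris and Sturmfels fixed the constraints and collected the objective functions for which this happens with strict complementarity. Let $K_x$ be the cone of strictly convex quadratics whose minimum value is $0$ and is attained at $x$.

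**Definition 1.1** ([3, Def. 3.2]). The *SDP exact region* of $F$ is
$$\mathcal R_F=\bigcup_{x\in V_F}S_x\subset E,\qquad S_x=L_F+K_x .$$

Lindberg and Rodriguez [8] studied operations on $F$ that preserve this region. They showed that two generating sets of one ideal can have different regions. They also showed that linear recombination of the constraints leaves the region unchanged [8, Prop. 2.3], and that a linear change of variables transforms it linearly [8, Thm. 3.2]. We ask whether anything else can preserve it.

**Question 1.2.** Does $\mathcal R_F$ determine $V_F$ and $L_F$? Which linear maps carry one SDP exact region onto another?

The region records only a yes or no for each objective function. It does not come with its decomposition into the cones $S_x$. For every ellipsoid it is dense in $E$, so in that case the answer must be read from a set of measure zero.

Call a subset of $\mathbb R^n$ *exceptional* if it is a union of at most two translates of one linear subspace. The empty set is included. Our first result is that if $V_F$ is not exceptional, then for every quadratic system $G$,
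$$\mathcal R_F=\mathcal R_G\quad\Longrightarrow\quad V_F=V_G\ \text{ and }\ \Sigma_F=\Sigma_G .$$
For strictly feasible $F$ this gives $L_F=L_G$. Our second result treats arbitrary linear maps of $E$, for feasible sets that affinely span $\mathbb R^n$. With one further family of exceptions, a linear isomorphism of regions is a scaled projective change of coordinates, modulo the constraints. That change of coordinates is affine unless the span of the constraints contains a binary constraint $\ell^2=1$.

The closest earlier result we know is Hildebrand's theorem that linearly isomorphic spectrahedral cones generated by rank one matrices are congruent [6, Thm. 3.18]; see also [7]. That theorem starts from the convex cone itself and requires all of its extreme rays to have rank one. Here the spectrahedron is not given, and it may have extreme points of higher rank. Our starting point is related to the observation in [3, Ex. 1.1] that the exact cells of a nearest point problem touch along bisectors. The second result also adapts the classical argument that recovers a symmetric matrix, up to signs, from its principal minors [5].

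In Section 2 we show that the places where $\mathcal R_F$ is pinched detect pairs of feasible points. In Section 3 we pass from pairs to points and prove the first result, Theorem 3.6. In Section 4 we prove the second result, Theorem 4.2, and apply it to binary quadratic programs.

## 2. Pinches of SDP exact regions

We start with an example showing that every exceptional set has to be excluded.

**Example 2.1.** A consistent system of linear equations has $\mathcal R_F=\{C\succ0\}$, whatever affine subspace it defines.

Next let $F=(x_1^2-a^2)$ with $a>0$, and write
$$C=\begin{pmatrix}c_{11}&b^T\\ b&\tilde C\end{pmatrix},\qquad c=(c_1,\tilde c).$$
Minimizing over $x_2,\dots,x_n$ first gives
$$\mathcal R_F=\{\tilde C\succ0,\ c_1\ne b^T\tilde C^{-1}\tilde c\},$$
which does not depend on $a$. Adjoining all quadratics that vanish on $\mathbb R^k\times\{0\}$ gives the same behavior for two parallel subspaces of dimension $k-1$.

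Finally, $(1)$ and $(x_1,x_1^2-1)$ both have empty regions, but only the first has an infeasible relaxation. ⋄

In this section we drop the subscript $F$. An element $p\in S_x$ has $x$ as its unique minimizer on $V$, and we write $\pi(p)=x$.

A *chord* is an ordered pair $e=(x,y)$ of distinct points of $V$ whose line is not contained in $V$. Thus $V$ has a chord unless it is empty or an affine subspace. For $x,y\in V$ and $f\in L$,
$$f(x+t(y-x))=t(1-t)\,\nabla f(x)\cdot(y-x).$$
So $(x,y)$ is a chord exactly when $J_x(y-x)\neq0$, where $J_x$ is the Jacobian of $F$ at $x$. In that case its line meets $V$ only in $x$ and $y$.

For $u\ne0$ define $\tau_{a,u}\in E^*$ by $\tau_{a,u}(q)=\nabla q(a)\cdot u$. This functional determines $a$ and $u$ continuously. To a chord $e=(x,y)$ we attach
$$\xi_e=\delta_y-\delta_x=\tau_{(x+y)/2,\;y-x},\qquad \Lambda_e=\{\sigma\in\mathcal P_2:\ \sigma\ge0\text{ on }\mathbb R^n,\ \sigma(x)=\sigma(y)=0\}.$$
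The ray spanned by $\xi_e$ determines the oriented line of $e$, and hence $e$. The cone $\Lambda_e$ consists of the sums of squares of affine functions vanishing on that line.

**Lemma 2.2.** *Suppose $V$ has a chord. Then the set $V^\circ$ of endpoints of chords is dense in $V$, and any two of its points are joined by a path of chords. In particular, the common kernel of all $\xi_e$ is the space $I\subset E$ of objective functions that are constant on $V$.*

*Proof.* Let $(x,z)$ be a chord and let $v\in V\setminus V^\circ$. The points $v+t(z-v)$ lie in $V$. For $t\ne0$ they form chords with $x$, because $J_x(v-x)=0$. This proves density.

Let $(y,w)$ be another chord. If one of $(x,w),(y,z),(z,w)$ is a chord, then $x$ is joined to $y$. Otherwise the midpoint of $z$ and $w$ lies in $V$ and forms a chord with both $x$ and $y$. ∎

**Lemma 2.3.** *Let $q\in\operatorname{conv}\mathcal R$, and let $q_k\in\mathcal R$ converge to $q$. Then $\pi(q_k)$ is bounded, and each accumulation point $x$ minimizes $q$ on $V$. In particular, $\pi$ is continuous. If $F$ is strictly feasible, then $q\in L+\overline{K_x}$, and each cone $L+\Lambda_e$ is closed.*

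*Proof.* There is $f\in L$ with $q-f$ strictly convex. For large $k$ the functions $q_k-f$ are uniformly coercive, and they agree with $q_k$ on $V$. This gives the first assertions.

Now let $Y\in\Sigma$ be positive definite, and pass to a subsequence with $x_k=\pi(q_k)\to x$. Write $q_k-q_k(x_k)=h_k+\sigma_k$ with $h_k\in L$ and $\sigma_k\in K_{x_k}$. Then $Y(\sigma_k)$ is bounded, so the sums of squares $\sigma_k$ are bounded. Taking a limit gives $q\in L+\overline{K_x}$. The same argument shows that $L+\Lambda_e$ is closed. ∎

The next definition refers only to the set $\mathcal R$ and the linear structure of $E$.

**Definition 2.4.** Let $q\in\operatorname{conv}\mathcal R$ and $0\ne\xi\in E^*$. The pair $(q,\xi)$ is a *pinch* of $\mathcal R$ if there are a convex open neighborhood $U$ of $q$ and a partition $\mathcal R\cap U=\mathcal R_+\sqcup\mathcal R_-$ into relatively open sets, each with $q$ in its closure, such that
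$$\pm\,\xi(p-q)\ge-o(\|p-q\|)\qquad\text{as }p\to q\text{ in }\mathcal R_\pm .\tag{2.1}$$

Condition (2.1) passes to the closures of $\mathcal R_\pm$.

**Proposition 2.5.** *Let $e=(x,y)$ be a chord, and let $q\in\Lambda_e$ vanish only on the line of $e$. Then $(q,\xi_e)$ is a pinch.*

*Proof.* Choose affine coordinates $(s,\zeta)\in\mathbb R\times\mathbb R^{n-1}$ with $x=(-1,0)$ and $y=(1,0)$. Then $q$ is a positive definite form in $\zeta$. Some $f\in L$ restricts to $s^2-1$ on the line, and completing squares gives
$$f+2=\tfrac12(s+1+\alpha\cdot\zeta)^2+\tfrac12(s-1+\beta\cdot\zeta)^2+B(\zeta)$$
for vectors $\alpha,\beta$ and a quadratic form $B$. For small $\varepsilon>0$ the form $q+\varepsilon B$ is positive definite in $\zeta$, so $q+\varepsilon(f+2)\in K_x+K_y$. Hence $q\in\operatorname{conv}\mathcal R$.

The minimizers of $q$ on $V$ are $x$ and $y$. By Lemma 2.3, for small $U$ the set $\pi(\mathcal R\cap U)$ lies in two disjoint balls around $x$ and $y$. Let $\mathcal R_+$ and $\mathcal R_-$ be the respective preimages in $\mathcal R\cap U$. Both have $q$ in their closure, since $q+K_x\subset S_x$ and $q+K_y\subset S_y$.

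Let $p=q+r\in\mathcal R_+$. From $p(y)\ge p(\pi(p))$ and $q(y)\le q(\pi(p))$ we get
$$\xi_e(r)\ge r(\pi(p))-r(x).$$
The right side is $o(\|r\|)$ because $\pi(p)\to x$. The argument for $\mathcal R_-$ is the same. ∎

**Proposition 2.6.** *Every pinch $(q,\xi)$ satisfies one of the following.*

*(a) $\xi$ is a positive multiple of $\xi_e$ for a chord $e$.*

*(b) $\xi=\tau_{x,u}$ for some $u\neq 0$ and some $x\in V$ with $q\notin L+\overline{K_x}$.*

*If $F$ is strictly feasible, then (a) holds and $q\in L+\Lambda_e$.*

*Proof.* Choose $q_k\in\mathcal R_+$ with $q_k\to q$ and $x_k=\pi(q_k)\to x$. The set $S_{x_k}\cap U$ is convex, so it lies in $\mathcal R_+$. Any $p\in S_x$ is a limit of elements $p_k\in S_{x_k}$, obtained by translating its summand in $K_x$. For small $t>0$ and large $k$ we have $q_k+tp_k\in S_{x_k}\cap U$, and so
$$q+tp\in\overline{\mathcal R_+}.\tag{2.2}$$
By (2.1), $\xi\ge0$ on $S_x$. In particular $\xi$ vanishes on $L$. In the same way, $\mathcal R_-$ gives a point $y\in V$ with $\xi\le0$ on $S_y$.

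Suppose $x=y$. Then $\xi$ vanishes on $K_x$, so $\xi=\tau_{x,u}$ for some $u$. If $q\in L+\overline{K_x}$, then the point in (2.2) belongs to $\mathcal R\cap U$ and to the closures of both $\mathcal R_+$ and $\mathcal R_-$. This is impossible, so (b) holds. By Lemma 2.3 this case does not occur when $F$ is strictly feasible.

Suppose $x\ne y$. Both points minimize $q$ on $V$, where $q$ agrees with a strictly convex function. So $e=(x,y)$ is a chord. Let $\mathfrak m_x\subset\mathcal P_1$ be the space of affine functions vanishing at $x$. The form $\xi$ is positive semidefinite on $\mathfrak m_x$ and negative semidefinite on $\mathfrak m_y$. By the Cauchy–Schwarz inequality, $\mathfrak m_x\cap\mathfrak m_y$ is orthogonal to $\mathfrak m_x+\mathfrak m_y=\mathcal P_1$.

Hence $\xi(p)$ depends only on the restriction of $p$ to the line of $e$. These restrictions form a three-dimensional space, in which $\xi$ and $\xi_e$ both annihilate the plane spanned by $1$ and $L$. So $\xi$ is a multiple of $\xi_e$, and testing on $K_x$ shows that the multiple is positive.

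If $F$ is strictly feasible, then $q\in L+\sigma$ with $\sigma\in\overline{K_x}$. Since $q(y)=q(x)$, we have $\sigma\in\Lambda_e$. ∎

## 3. Different systems with the same SDP exact region

In this section $V=V_F$ and $V'=V_G$. We fix $\Phi\in GL(E)$ with $\Phi(\mathcal R_F)=\mathcal R_G$, and put $\Psi\xi=\xi\circ\Phi^{-1}$. We assume:

> **(H)** $V$ is not exceptional, and either $\Phi$ is the identity or both $F$ and $G$ are strictly feasible.

### 3.1. Matching the chords

For a chord $e$ of $V$ let $N_e=I+\Lambda_e$, and similarly for $V'$. Every element of $N_e$ attains its minimum over $V$ at both endpoints of $e$.

**Proposition 3.1.** *There are a bijection $e\mapsto e'$ from the chords of $V$ to the chords of $V'$ and numbers $\rho_e>0$ such that*
$$\Psi\xi_e=\rho_e\,\xi_{e'},\qquad \Phi(N_e)=N_{e'}.\tag{3.1}$$

*Proof.* First let $\Phi$ be the identity. Take a chord $e$ of $V$ with midpoint $a$, and take $q$ as in Proposition 2.5. Then $(q,\xi_e)$ is a pinch of $\mathcal R_G$. Case (b) of Proposition 2.6 would force $x=a$, but $q\in\overline{K_a}$. So $\xi_e=\rho_e\xi_{e'}$ for a chord $e'$ of $V'$. The two chords have the same line, so $\Lambda_e=\Lambda_{e'}$. Exchanging $F$ and $G$ shows that $e\mapsto e'$ is bijective.

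Now let $F$ and $G$ be strictly feasible. By Section 2, the functionals occurring in pinches of $\mathcal R_F$ are exactly the positive multiples of the $\xi_e$. Also, $L_F+\Lambda_e$ is the closure of the set of $q$ for which $(q,\xi_e)$ is a pinch. The same holds for $G$, and $(q,\xi)\mapsto(\Phi q,\Psi\xi)$ is a bijection on pinches. This gives $e\mapsto e'$, with $\Phi(L_F+\Lambda_e)=L_G+\Lambda_{e'}$.

In both cases Lemma 2.2 shows that $\Phi$ maps $I$ onto the corresponding space for $V'$. Hence (3.1) holds. ∎

The relations (3.1) are symmetric in $F$ and $G$, and they commute with reversing a chord. Our task is to show that the bijection of chords comes from a bijection of points.

**Lemma 3.2.** *Let $e_1=(x,y)$ and $e_2=(x,z)$ be distinct chords, spanning the plane $\Pi$.*

*(a) The lines of $e_1'$ and $e_2'$ meet in exactly one point. If this point is in $V'$, it is the initial point of both chords.*

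*(b) Let $\Pi'$ be the plane of $e_1'$ and $e_2'$. A chord $d$ lies in $\Pi$ if and only if $d'$ lies in $\Pi'$.*

*Proof.* (a) The functional $\xi_{e_2}$ is nonnegative and not identically zero on $N_{e_1}$. By (3.1) the same holds for $\xi_{e_2'}$ on $N_{e_1'}$. Write $e_2'=(a,b)$. Then $\ell(a)^2\le\ell(b)^2$ for all affine functions $\ell$ vanishing on $e_1'$, with strict inequality for some $\ell$.

Hence there is $t\in(-1,1)$ with $\ell(a)=t\,\ell(b)$ for all such $\ell$. The point $(a-tb)/(1-t)$ lies on both lines, while $b$ is not on the line of $e_1'$. If the common point is in $V'$, it must therefore be $a$. The same reasoning applies with $e_1$ and $e_2$ exchanged.

(b) We claim that $d$ lies in $\Pi$ exactly when $N_{e_1}\cap N_{e_2}\subset N_d$. If the inclusion holds, the squared distance to $\Pi$ belongs to $N_d$, so it vanishes at the endpoints of $d$. Conversely, an element of $N_{e_1}\cap N_{e_2}$ is congruent modulo $I$ to some $\sigma\in\Lambda_{e_1}$ that also vanishes at the endpoints of $e_2$. The zero set of $\sigma$ is an affine subspace, so it contains $\Pi$. This proves the claim. The same argument applies to $e_1',e_2'$ and $\Pi'$, and (3.1) finishes the proof. ∎

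### 3.2. Plane sections

Let $\Pi$ and $\Pi'$ be as in Lemma 3.2, and put $X=V\cap\Pi$ and $X'=V'\cap\Pi'$. Let $W$ be the span of the $\xi_d$ over the chords $d$ in $\Pi$, and define $W'$ likewise. Then $\Psi W=W'$.

Each of $X$ and $X'$ is cut out by a nonzero linear system of quadratics and contains three noncollinear points. A system of dimension at least two has either a common linear factor or two coprime members. So there are three types:

1. three or four points;
2. a line and a point off it;
3. a *conic* $\{f=0\}$, meaning an ellipse, a parabola, a hyperbola, two crossing lines or two parallel lines.

Only the first type has finitely many chords. In the second type $\dim W=3$. In the third, Lemma 2.2 identifies $W^*$ with the quadratics on $\Pi$ modulo $1$ and $f$, so $\dim W=4$. Therefore $X$ and $X'$ have the same type.

**Lemma 3.3.** *Suppose $X$ is not a pair of parallel lines. Then neither is $X'$, and chords in $\Pi$ with a common initial point have images with a common initial point.*

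*Proof.* For the second assertion, Lemma 3.2(a) shows that it is enough to find a point of $X'$ on both image lines.

In type 1, apply $\Psi$ to $\xi_{(x,z)}-\xi_{(x,y)}=\xi_{(y,z)}$. The evaluations at the points of $X'$ are linearly independent, so $(x,y)'$ and $(x,z)'$ share an endpoint. In type 2, every chord of $X'$ contains the isolated point.

Now let $X=\{f=0\}$ and $X'=\{f'=0\}$ be conics. For a chord $d$ in $\Pi$, let $\ell_d$ be an affine equation of its line in $\Pi$. The image of $N_d$ in $W^*$ is the ray spanned by $\ell_d^2$. So the isomorphism $W^*\to W'^*$ induced by $\Phi$ sends $\ell_d^2$ to a positive multiple of $\ell_{d'}^2$.

Fix $x\in X$ with $\nabla f(x)\ne0$. These are exactly the initial points of chords in $\Pi$. Let $\mathcal D$ be the set of chords in $\Pi$ that start at $x$. Their lines are all but finitely many of the lines of $\Pi$ through $x$.

Let $\tau=\tau_{x,w}$, where $w$ is tangent to $X$ at $x$. It is not a multiple of any $\xi_d$, since the midpoint of a chord is not in $V$. It is, however, a limit of such multiples with $d$ in $\Pi$. For a smooth conic, use chords $(x,y)$ with $y\to x$. For lines crossing at $o$, use chords from $2x-o$ to points of the other line tending to $o$. So $\Psi\tau$ has the same two properties with respect to $X'$.

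*Step 1: the image lines are concurrent.* As a limit of multiples of the $\xi_{d'}$, the form $\Psi\tau$ factors as
$$\ell\mapsto\alpha(\ell)\,\partial_u\ell$$
on the affine functions of $\Pi'$. Here $u\ne0$, and $\alpha$ is a nonzero linear functional. So $\alpha$ is either a directional derivative or a multiple of evaluation at a point.

For $d\in\mathcal D$ we have $\tau(\ell_d^2)=0$, and hence $\alpha(\ell_{d'})\,\partial_u\ell_{d'}=0$. The lines of these infinitely many $d'$ are pairwise nonparallel by Lemma 3.2(a). Therefore $\alpha$ is a multiple of evaluation at some $a\in\Pi'$, and after rescaling $u$ we have $\Psi\tau=\tau_{a,u}$. All but at most one of the lines pass through $a$. They depend continuously on $d$, so all of them do.

*Step 2: almost every line through $a$ carries a chord.* The quadratics on $\Pi$ that vanish to second order at $x$ form a three-dimensional space. It injects into $W^*$ because $\nabla f(x)\neq0$. So the classes of $\ell^2$ with $\ell(x)=0$ form a smooth conic in a plane of $\mathbb P(W^*)$.

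By Step 1, all but finitely many points of the image of this conic in $\mathbb P(W'^*)$ are classes of squares $\ell^2$ with $\ell(a)=0$. The squares of this second kind therefore span a three-dimensional subspace of $W'^*$. So they also form a smooth conic, parametrized bijectively by the lines through $a$. The two conics in $\mathbb P(W'^*)$ share infinitely many points, and hence coincide. Thus all but finitely many lines of $\Pi'$ through $a$ carry a chord.

*Step 3: locating $a$.* Let $A$ be the matrix of the quadratic part of $f'$. By Step 2, the discriminant
$$\Delta(v)=(\nabla f'(a)\cdot v)^2-4f'(a)\,v^TAv$$
is positive semidefinite. Since $\tau_{a,u}\in W'$, we have $\nabla f'(a)\cdot u=0$. If $\Delta(u)>0$, the line $a+\mathbb Ru$ carries a chord with midpoint $a$, and $\Psi\tau$ is a multiple of its functional. This was excluded. So $u$ is in the kernel of $\Delta$, and
$$\nabla f'(a)\cdot u=0,\qquad f'(a)\,Au=0.\tag{3.2}$$

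Suppose $X'$ is a pair of parallel lines $\{r^2=r\}$, with $r$ affine. Then (3.2) forces $u$ to be parallel to them, so $(\Psi\tau)(r)=0$ for every choice of $x$. But the functionals $\tau$ span $W$, because a quadratic whose tangential derivative vanishes along $X$ is constant on $X$. Since $r\ne0$ in $W'^*$, this is a contradiction.

So $X'$ is not a pair of parallel lines, and $f'$ is not invariant under translation along $u$. Now (3.2) gives $f'(a)=0$, that is, $a\in X'$. ∎

By symmetry, $X$ is a pair of parallel lines if and only if $X'$ is. In that case choose coordinates in which both are $\{0,1\}\times\mathbb R$. In a suitable basis of $W$, the chord from $(0,s)$ to $(1,t)$ has functional
$$(1,\ s,\ t,\ t^2-s^2).$$
Its image under $\Psi$ is $\pm\rho\,(1,s',t',t'^2-s'^2)$. The four coordinates of the image, as functions of $(s,t)$, form a basis of $\operatorname{span}(1,s,t,t^2-s^2)$.

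Every nonconstant function in this span has a zero, so the first coordinate is constant. We label the lines of $X'$ so that it is positive. Then $t'-s'$ and $t'+s'$ are nonconstant polynomials whose product has degree at most two. So $(s,t)\mapsto(s',t')$ is an invertible affine map, and its linear part preserves $t^2-s^2$ up to a scalar. The two off-diagonal entries of such a matrix are both zero or both nonzero.

If they are zero, then chords in $\Pi$ with a common initial point again have images with a common initial point. If they are nonzero, we call $\Pi$ *twisted*. Note that $\Pi$ is twisted if and only if $\Pi'$ is twisted for $\Phi^{-1}$.

**Lemma 3.4.** *There are no twisted planes.*

*Proof.* Call $x\in V$ *bad* if two chords starting at $x$ have images with different initial points. Two such chords span a twisted plane, and every point of $V$ in a twisted plane is bad.

Let $x$ be bad, and put
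$$A_x=\{y\in V:J_x(y-x)=0\},\qquad B_x=V\setminus A_x.$$
The set $A_x$ is the union of $\{x\}$ and the lines of $V$ through $x$, so it is connected.

Color $y\in B_x$ by the initial point of $(x,y)'$. At least two colors occur. If $y$ and $z$ have different colors, then the plane $xyz$ is twisted. So the line $yz$ lies in $B_x$, and the parallel line through $x$ lies in $A_x$. In particular $J_x(z-y)=0$. It follows that $B_x$ is connected, that all its points are bad, and that $J_x(y-x)$ is a nonzero constant on it. Thus $A_x$ and $B_x$ are the two connected components of $V$.

Applying this to any $y\in B_x$ gives $A_y=B_x$ and $B_y=A_x$. So $B_x$ contains the line through any two of its points, and is an affine subspace. The same holds for $B_y=A_x$. The direction space of $B_x$ is spanned by differences of points of different colors, so it is contained in that of $A_x$. By symmetry the two are equal. Then $V$ is exceptional, contrary to (H). ∎

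### 3.3. Recovering the feasible set

**Theorem 3.5.** *Under (H), there are a bijection $x\mapsto x'$ from $V$ to $V'$ and a number $\rho>0$ such that*
$$q(y)-q(x)=\rho\,\big((\Phi q)(y')-(\Phi q)(x')\big)\qquad\text{for all }q\in E,\ x,y\in V.\tag{3.3}$$
*Consequently $\Phi(L_F+K_x)=L_G+K_{x'}$ for every $x\in V$.*

*Proof.* For $x\in V^\circ$, the images of the chords starting at $x$ have a common initial point $x'$, by Lemmas 3.3 and 3.4. Reversing chords gives $(x,y)'=(x',y')$. The same applies to $\Phi^{-1}$, so $x\mapsto x'$ is a bijection from $V^\circ$ to $V'^\circ$.

We show that $\rho_{(x,y)}=\rho_{(x,z)}$ for distinct chords $(x,y)$ and $(x,z)$. There are three cases. The first uses the triangle argument familiar from the study of indecomposable polytopes [9].

*The pair $(y,z)$ is a chord.* Apply $\Psi$ to $\xi_{(x,y)}+\xi_{(y,z)}=\xi_{(x,z)}$ and compare the coefficients of $\delta_{x'}$.

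*The plane $xyz$ meets $V$ in the line $yz$ and a second line.* Choose $w\neq x$ on the second line and off the first. Apply $\Psi$ to
$$\xi_{(x,y)}-\xi_{(w,y)}+\xi_{(w,z)}=\xi_{(x,z)}.$$
The four points $x',y',z',w'$ are distinct and not all collinear, so their evaluations are independent. Again compare the coefficients of $\delta_{x'}$.

*The plane $xyz$ meets $V$ in the line $yz$ and the point $x$.* The chords from $x$ in this plane have functionals $(1,t,t^2)$, $t\in\mathbb R$, in a basis of $W$. Their images are $\rho(t)(1,t',t'^2)$. So $\rho$, $\rho t'$ and $\rho t'^2$ are linearly independent polynomials in $t$ of degree at most two. If the positive polynomial $\rho$ were nonconstant, it would be an irreducible quadratic dividing $(\rho t')^2$. Then $\rho t'$ would be a scalar multiple of $\rho$, a contradiction.

By Lemma 2.2, $\rho_e$ is a constant $\rho$, and summing (3.1) along paths of chords gives (3.3) on $V^\circ$. Taking $\Phi q$ or $q$ to be a coordinate function shows that $x\mapsto x'$ and its inverse are given by polynomials. By density they extend to inverse bijections between $V$ and $V'$ satisfying (3.3).

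Finally, $L_F+K_x$ is the set of elements of $\mathcal R_F$ that are minimized at $x$. By (3.3), $q$ is minimized at $x$ exactly when $\Phi q$ is minimized at $x'$. ∎

**Theorem 3.6.** *Let $F$ and $G$ be any finite lists in $\mathcal P_2$, and suppose $V_F$ is not exceptional. If $\mathcal R_F=\mathcal R_G$, then $V_F=V_G$ and $\Sigma_F=\Sigma_G$. If moreover $F$ is strictly feasible, then*
$$\mathcal R_F=\mathcal R_G\iff L_F=L_G .$$

*Proof.* Apply Theorem 3.5 to the identity map. For $x\ne y$, equation (3.3) says that $\tau_{(x+y)/2,\,y-x}$ is a multiple of $\tau_{(x'+y')/2,\,y'-x'}$. Hence $x+y=x'+y'$. Since $V_F$ has at least three points, this forces $x'=x$ for all $x$. So $V_F=V_G$.

Fix $x\in V_F$. The cones $L_F+K_x$ and $L_G+K_x$ agree in $E$. They also agree in $\mathcal P_2$, since their elements vanish at $x$. A functional that is nonnegative on this common cone annihilates both $L_F$ and $L_G$. Every element of $\Sigma_F\cup\Sigma_G$ is such a functional, so $\Sigma_F=\Sigma_G$.

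If this spectrahedron contains a positive definite form, it spans both $L_F^\perp$ and $L_G^\perp$. The reverse implication is immediate from Definition 1.1. ∎

The theorem also applies to higher levels of the sums of squares hierarchy. Let $d\ge2$, and let $h=(h_1,\dots,h_k)$ be polynomials of degree at most $2d$ in variables $t$. Let $v(t)$ be the vector of nonconstant monomials of degree at most $d$, and put
$$\mathcal I_{2d}=\Big\{\sum_j u_jh_j:\ \deg u_jh_j\le2d\Big\}.$$
Define $\mathcal R^{(d)}_h$ to be the set of polynomials $p$ of degree at most $2d$ such that
$$p-p(a)-(v(t)-v(a))^TH\,(v(t)-v(a))\in\mathcal I_{2d}$$
for some real zero $a$ of $h$ and some $H\succ0$.

**Corollary 3.7.** *If $h$ has at least three real zeros, then $\mathcal R_h^{(d)}$ determines the real zero set of $h$.*

*Proof.* Let $F$ be a basis of the preimage of $\mathcal I_{2d}$ under the substitution $f\mapsto f(v(t))$ on quadratics. Then $\mathcal R_F$ is the preimage of $\mathcal R^{(d)}_h$, and $V_F$ is the image under $v$ of the real zero set of $h$. This image has at least three points and contains no line, so Theorem 3.6 applies. ∎

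## 4. Linear symmetries of SDP exact regions

### 4.1. Linear maps between two regions

We now determine the maps $\Phi$ themselves. Each $g\in GL(\mathcal P_1)$ is a projective change of coordinates, and it acts on $\mathcal P_2$ by $\hat g(\ell_1\ell_2)=g(\ell_1)g(\ell_2)$.

**Definition 4.1.** We call $g$ an *equivalence* from $F$ to $G$ if $\hat g(L_F)=L_G$ and $g(1)^2-1\in L_G$.

The inverse of an equivalence is an equivalence. The map $Y\mapsto Y\circ\hat g$ is a rank-preserving bijection from $\Sigma_G$ to $\Sigma_F$. So it gives a bijection $x\mapsto x'$ from $V_F$ to $V_G$ with $g(\mathfrak m_x)=\mathfrak m_{x'}$, and hence $\hat g(K_x)=K_{x'}$. Therefore $\hat g$ induces an isomorphism $E/L_F\to E/L_G$ that carries the image of $\mathcal R_F$ onto the image of $\mathcal R_G$.

Let $v_0,\dots,v_n\in V_F$ be an affine basis of $\mathbb R^n$, with barycentric coordinates $b_0,\dots,b_n$. Its *graph* has vertices $0,\dots,n$ and an edge $ij$, for $i\ne j$, whenever $b_ib_j\notin L_F$. We call $F$ *cyclic* if $n\ge3$, the set $V_F$ is itself an affine basis, and its graph is a cycle of length $n+1$.

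**Theorem 4.2.** *Suppose $V_F$ and $V_G$ affinely span $\mathbb R^n$, the set $V_F$ is not exceptional, and $F$ is not cyclic. Then $\Phi\in GL(E)$ maps $\mathcal R_F$ onto $\mathcal R_G$ if and only if there are $\kappa>0$ and an equivalence $g$ from $F$ to $G$ such that*
$$\Phi q\equiv\kappa\,\hat g(q)\pmod{L_G}\qquad\text{for all }q\in E.$$

*Proof.* Sufficiency follows from the discussion above. For necessity, note that $n\ge2$ and that (H) holds. Rescale $\Phi$ so that $\rho=1$ in Theorem 3.5. Lift $\Phi$ to $\mathcal P_2$ by requiring $(\Phi q)(x')=q(x)$ for $x\in V_F$, and write $Y'=Y\circ\Phi^{-1}$. Then $\Phi1=1$ and $(\delta_x)'=\delta_{x'}$. Also $\Phi(L_F+K_x)=L_G+K_{x'}$ in $\mathcal P_2$.

*Step 1: choosing a basis.* For $n\ge3$, we claim that some affine basis in $V_F$ has a graph that is not a cycle of length $n+1$. Suppose a given basis has such a graph. Since $F$ is not cyclic, there is another point $w\in V_F$. Its barycentric support is a clique, and hence an edge. Number the cycle in order so that $w=\alpha v_0+\beta v_1$ with $\alpha\beta\ne0$.

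The basis $w,v_1,\dots,v_n$ has coordinates $b_0/\alpha,\ b_1-\beta b_0/\alpha,\ b_2,\dots,b_n$. In its graph the vertex $n$ is adjacent to $0$, $1$ and $n-1$. This proves the claim. We fix such a basis $v_0,\dots,v_n$, or any affine basis in $V_F$ if $n=2$.

*Step 2: proper principal minors.* The dual cone of $L_F+K_x$ is
$$T_x=\{Y\in L_F^\perp:\ Y\succeq0\text{ on }\mathfrak m_x\}.$$
By strict feasibility it spans $L_F^\perp$, and its relative interior consists of the elements that are positive definite on $\mathfrak m_x$. The same holds for $G$. So $Y\mapsto Y'$ maps $L_F^\perp$ onto $L_G^\perp$, and for $Y\in L_F^\perp$,
$$Y\succ0\text{ on }\mathfrak m_x\iff Y'\succ0\text{ on }\mathfrak m_{x'}.\tag{4.1}$$

Taking $Y=\sum_i\delta_{v_i}$ and $x=v_0$ shows that $v_0',\dots,v_n'$ is an affine basis. Let $b_i'$ be its coordinates, and put $Y_{ij}=Y(b_ib_j)$ and $Y'_{ij}=Y'(b_i'b_j')$. Every diagonal matrix $D$ lies in $L_F^\perp$, and $(Y+D)'=Y'+D$.

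For every proper subset $J$ of $\{0,\dots,n\}$, the principal submatrices satisfy
$$Y_J\succ0\iff Y'_J\succ0 .$$
For $|J|=n$ this is (4.1). Smaller sets follow by adding large diagonal entries outside $J$.

We deduce by induction on $|J|$ that $\det(Y+D)_J=\det(Y'+D)_J$. Fix $j\in J$ and suppose $(Y+D)_{J\setminus j}\succ0$. Then the two determinants are affine functions of $D_{jj}$ with the same positive slope, and they are positive for the same values. So they agree on an open set of $D$, and hence for all $D$.

*Step 3: signs.* The minors of sizes one and two give $Y'_{ii}=Y_{ii}$ and $(Y'_{ij})^2=Y_{ij}^2$. The entries are linear in $Y$, so $Y'_{ij}=\epsilon_{ij}Y_{ij}$ for constant signs $\epsilon_{ij}$.

Let $J$ be the vertex set of an induced cycle of the graph. Then $\det Y_J$ is a polynomial in the $Y_{ii}$ and $Y_{ij}^2$, plus $\pm2$ times the product of the entries along the cycle. This product is nonzero for general $Y\in L_F^\perp$. If $J$ is a proper subset, the signs along the cycle therefore have product $1$.

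By Step 1, the only other possible induced cycle is the full triangle when $n=2$. Suppose its signs have product $-1$. Since $Y(1)=\sum_{i,j}Y_{ij}$ and $Y'(1)=Y(1)$, the entries with sign $-1$ sum to zero. So all three signs are $-1$, and $Y_{01}+Y_{02}+Y_{12}=0$ on $L_F^\perp$. Choose $Y\in L_F^\perp$ with these three entries nonzero, and let
$$z=(Y_{01}Y_{02},\ Y_{01}Y_{12},\ Y_{02}Y_{12}).$$
Off the diagonal, $zz^T$ is a multiple of $Y$, so $zz^T\in L_F^\perp$. Moreover
$$z_0+z_1+z_2=-\tfrac12(Y_{01}^2+Y_{02}^2+Y_{12}^2)\ne0 .$$
So $zz^T$ is a positive multiple of $\delta_w$ for some $w\in V_F$. The product of the three entries above the diagonal is positive for $\delta_w$, and hence negative for $\delta_{w'}$. But for an evaluation this product is a square, a contradiction.

*Step 4: the equivalence.* The signs have product $1$ along every induced cycle, and hence along every cycle. So there are $s_i\in\{\pm1\}$ with $\epsilon_{ij}=s_is_j$ on all edges. Define $g(b_i)=s_ib_i'$. For all $Y\in L_F^\perp$,
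$$Y'\big(\hat g(b_ib_j)\big)=s_is_jY'_{ij}=Y_{ij}=Y'\big(\Phi(b_ib_j)\big).$$
Hence $\hat g\equiv\Phi$ modulo $L_G$. Since $\Phi(L_F)=L_G$ and $\Phi1=1$, the map $g$ is an equivalence. ∎

The next example shows that the hypothesis that $F$ is not cyclic cannot be dropped.

**Example 4.3.** Fix an affine basis of $\mathbb R^3$, and define two systems $F_\pm$ of five quadrics by
$$L_{F_\pm}^\perp=\{Y:\ Y_{02}=Y_{13}=0,\ (Y_{01},Y_{12},Y_{23},Y_{03})\in\mathbb R\,(1,1,-2,\pm1)\}.$$
Both feasible sets consist of the four basis points. Negating $Y_{01},Y_{12},Y_{23}$ maps the first space onto the second and preserves $Y(1)$. On each $3\times3$ principal submatrix it acts as conjugation by a diagonal sign matrix, so it matches the cones $T_{v_i}$ of the two systems. The image of $K_{v_i}$ in $\mathcal P_2/L_{F_\pm}$ is the relative interior of the dual of $T_{v_i}$. Hence $\mathcal R_{F_+}$ and $\mathcal R_{F_-}$ are linearly isomorphic.

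However, there is no equivalence from $F_+$ to $F_-$. It would permute and rescale the $b_i$, preserving the $4$-cycle. So it would preserve the sign of $Y_{01}Y_{12}Y_{23}Y_{03}$, and this sign is opposite for the two systems. ⋄

### 4.2. Binary quadratic programs

An equivalence can fail to be affine only in the presence of a binary constraint.

**Corollary 4.4.** *In Theorem 4.2, suppose $L_G$ contains no polynomial $\ell^2-1$ with $\ell$ affine and nonconstant. Then $\mathcal R_F$ and $\mathcal R_G$ are linearly isomorphic if and only if an invertible affine change of variables carries $L_F$ to $L_G$.*

*Proof.* Every equivalence has $g(1)=\pm1$, so $\pm g$ is substitution by an invertible affine map. ∎

Now let $F=(x_1^2-1,\dots,x_n^2-1)$, and write $x_0=1$. The diagonal of $C$ plays no role, so we regard $\mathcal R_F$ as a subset of $E/L_F$. This space has the basis $x_ix_j$, $0\le i<j\le n$. In [8, Thm. 4.1] the region is described as the orbit of one spectrahedron under the group $\mathbb Z_2^n$ of sign changes. The full group also contains maps that exchange linear and quadratic coefficients. Its finite part consists of the switchings and permutations familiar from the cut polytope [4].

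**Corollary 4.5.** *For $n\ge2$, the group of linear automorphisms of $E/L_F$ that preserve the SDP exact region of the binary quadratic program is*
$$\mathbb R_{>0}\times(\mathbb Z_2^n\rtimes \mathfrak S_{n+1}).$$
*It is generated by the positive scalars and the signed permutations of $x_0,\dots,x_n$.*

*Proof.* The feasible set is finite and has $2^n\ge n+2$ points, so it is not exceptional and $F$ is not cyclic. Any such automorphism lifts to $GL(E)$, so Theorem 4.2 applies.

If $g$ is an equivalence from $F$ to itself, then $\hat g$ preserves $L_F+\mathbb R=\operatorname{span}(x_0^2,\dots,x_n^2)$. The only squares in this space are multiples of the $x_i^2$. So $g(x_i)=\gamma_ix_{\sigma(i)}$ for a permutation $\sigma$, and Definition 4.1 forces $\gamma_i^2=1$. Conversely, every signed permutation is an equivalence. For $n\ge2$, only the identity and its negative act trivially on $E/L_F$. ∎

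## References

[1] S. Burer and Y. Ye. Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs. *Math. Program.* 181 (2020), 1–17.

[2] D. Cifuentes, S. Agarwal, P. Parrilo and R. Thomas. On the local stability of semidefinite relaxations. arXiv:1710.04287.

[3] D. Cifuentes, C. Harris and B. Sturmfels. The geometry of SDP-exactness in quadratic optimization. *Math. Program.* 182 (2020), 399–428.

[4] M. Deza, V. Grishukhin and M. Laurent. The symmetries of the cut polytope and of some relatives. In *Applied Geometry and Discrete Mathematics*, DIMACS Series 4, Amer. Math. Soc., 1991.

[5] G. M. Engel and H. Schneider. Matrices diagonally similar to a symmetric matrix. *Linear Algebra Appl.* 29 (1980), 131–138.

[6] R. Hildebrand. Spectrahedral cones generated by rank 1 matrices. arXiv:1409.4781.

[7] M. Ito and B. F. Lourenço. Automorphisms of rank-one generated hyperbolicity cones and their derivative relaxations. arXiv:2207.11986.

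[8] J. Lindberg and J. I. Rodriguez. Invariants of SDP exactness in quadratic programming. arXiv:2211.05645.

[9] G. C. Shephard. Decomposable convex polyhedra. *Mathematika* 10 (1963), 89–95.

[10] N. Z. Shor. Quadratic optimization problems. *Izv. Akad. Nauk SSSR Tekhn. Kibernet.* (1987), no. 1, 128–139.

[11] A. L. Wang and F. Kılınç-Karzan. On the tightness of SDP relaxations of QCQPs. *Math. Program.* 193 (2022), 33–73.
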